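# Planning with a black-box simulator: Concavity and the curse of the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov decision processes in which a controller manages a single resource, while the rewards are driven by an arbitrary exogenous process that can only be simulated. Let $T$ be the horizon, $K$ the capacity, $\varepsilon$ the target accuracy, and $n=T+K+1/\varepsilon$. When the rewards are concave, we compute an $\varepsilon$-optimal policy in time $n^{O(\log n)}$, whatever the dimension or memory of the exogenous process. This class includes multiple stopping, storage and capacitated inventory control, for which earlier guarantees were exponential in a power of $n$. Concavity cannot be dropped: the online $0/1$ knapsack problem requires $2^{\Omega(n^{1/3})}$ simulator calls.

## 1 Introduction

In many sequential decision problems, the part of the system under our control is small, and the part outside our control is enormous. A battery has a single charge level, but the price of electricity depends on weather and demand across a continent. A retailer tracks one stock level per product, but demand may depend on the whole history of the market. Such problems are known as Markov decision processes (MDPs) with *exogenous inputs* [5, 14]. Often the only available description of the input process is a generative model, which samples continuations of a given history.

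For a general MDP, a generative model permits planning at a cost independent of the number of states. This cost is exponential in the horizon, and necessarily so [9]. However, the standard hard instances let the controller steer among exponentially many states. When the inputs are exogenous, a single simulated path can be used to score every action sequence. This raises a basic question: *if the controlled state takes few values, can we plan without an exponential dependence on either the horizon or the accuracy?*

Recent work has removed the exponential dependence on the horizon for optimal stopping [7] and for packing problems [4], at the price of an exponential dependence on the accuracy. We show that the answer to the question is negative in general, even for one resource, and positive for every single-resource problem with concave rewards.

### 1.1 A simple illustrative example: Selling seats

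An airline has $K$ seats and receives $T$ requests. Each request specifies a number of seats and a fare per seat, and must be answered on arrival. Consider two versions of this problem. In the *divisible* version, the airline may sell any number of seats up to the number requested. In the *indivisible* version, it must accept or reject the whole request.

With independent requests, dynamic programming solves both versions in polynomial time. Now let the requests come from an arbitrary history-dependent model. Our results show that the divisible version remains solvable in quasi-polynomial time, whereas the indivisible version requires exponentially many samples, even with unlimited computation.

### 1.2 Contributions of this paper

**A quasi-polynomial planner.** Theorem 1 gives an $\varepsilon$-optimal policy at cost $n^{O(\log n)}$ for concave single-resource problems. It requires no mixing, smoothness, margin or realizability assumption on the inputs. For multiple stopping with error $\varepsilon T$, we obtain a cost of $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ simulated paths per decision (Corollary 1). The best previous bound known to us is exponential in a power of $1/\varepsilon$ [4].

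**Exponential lower bounds.** With $q$ controlled states and general dynamics, constant accuracy requires $2^{\Omega(\min\{q,T\})}$ simulator calls (Proposition 1). The hardness persists for the online knapsack problem (Theorem 2). Both bounds are unconditional.

### 1.3 Related work

**Planning with a generative model.** Sparse sampling [9] and scenario-tree methods [13, 15] have costs exponential in the horizon. Multilevel Monte Carlo improves the dependence on accuracy, but remains exponential in the (effective) horizon [2, 18].

The work closest to ours is that of Goldberg and Chen [7] and of Cetin, Chen and Goldberg [4]. The former treats a single stop, with a cost polynomial in $T$ whose exponent grows polynomially in $1/\varepsilon$; see also [1] for recursive sampling in that setting. The latter treats packing problems, including multiple stopping, by evaluating stochastic gradient iterates recursively; see also Zhang and Jaillet [17]. It allows several resources, which we do not. Its recursion depth is a power of $1/\varepsilon$, whereas our number of refinement rounds is logarithmic.

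**One-dimensional dynamic programs.** With independent inputs, Halman et al. [8] give fully polynomial approximation schemes under either convexity or monotonicity. Knapsack value functions are monotone, so our results separate these two conditions when the inputs are dependent. For capacitated inventory control with correlated demand, Levi et al. [10] obtain a factor-two approximation.

**Techniques.** Working with the slopes of a value function is standard [11, 12]. In singular control, these slopes are known to solve two-sided stopping games [16]. We use such a game as a surrogate whose solution reduces the error of a given estimate. Our method for evaluating it is related to voting representations of semilinear equations [6]. Our lower bound uses recursive secret sharing [3].

## 2 The cost of planning with exogenous inputs

We describe the model in Section 2.1, and state our upper and lower bounds in Sections 2.2 and 2.3. Section 2.4 explains the mechanism behind the upper bound.

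### 2.1 Single-resource control

#### 2.1.1 Basic set-up

Let $X_1,\dots,X_T$ be a Markov chain on an arbitrary measurable space, with the time index included in the state. Since the state may contain the entire history, the Markov property is no restriction. All functions are assumed measurable.

The controller holds a *level* in $\{0,\dots,K\}$, where $K\ge1$, and starts from a given level $s_0$. Each exogenous state $x$ specifies:

- an integer interval $A_x\subseteq[-K,K]$ of allowed withdrawals, with $0\in A_x$;
- a trading reward $f_x:A_x\to\mathbb R$;
- a holding reward $g_x:\{0,\dots,K\}\to\mathbb R$.

After observing $X_t$, the controller chooses a level $s_t$ with $s_{t-1}-s_t\in A_{X_t}$, and earns
$$f_{X_t}(s_{t-1}-s_t)+g_{X_t}(s_t).$$

We call the problem *concave* if every $f_x$ and $g_x$ has non-increasing increments. We normalize so that these increments lie in $[-1,1]$ and $f_x(0)=g_x(0)=0$.

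A *simulator call* at $x$ returns an independent draw of the next state $X'$. We charge unit cost for a simulator call, an evaluation of the reward data, an arithmetic operation, or a uniform random draw. Throughout, $c$ denotes a universal constant whose value may change from line to line.

#### 2.1.2 Value functions and marginal values

The optimal values before and after the decision satisfy
$$V_x(s^-)=\max_{s}\big\{f_x(s^--s)+H_x(s)\big\},\qquad H_x(s)=g_x(s)+\mathbb E\big[V_{X'}(s)\mid x\big],\tag{1}$$
where the expectation is zero at time $T$.

For a concave problem, we interpolate all functions linearly and set them to $-\infty$ outside their domains. Both $V_x$ and $H_x$ have domain $[0,K]$. The maximization in (1) merges the sorted lists of slopes of $f_x$ and $H_x$. By backward induction, $V_x$ and $H_x$ are therefore concave with slopes in $[-T,T]$, and (1) also holds for real levels.

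We write $\partial$ for the superdifferential, which is a closed interval. The *marginal values* are
$$\Delta_j(x):=H_x(j)-H_x(j-1),\qquad j=1,\dots,K.$$

### 2.2 Concave problems have quasi-polynomial cost

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $n=T+K+1/\varepsilon$. There is a randomized online policy that, for every concave problem and every initial pair $(x,s_0)$, earns expected reward at least $V_x(s_0)-\varepsilon$. Its expected total cost is at most $n^{c\log n}$.*

See Section 4.1 for the proof.

The total reward lies in $[-2TK,2TK]$. Averaging polynomially many runs of an $\varepsilon/2$-optimal policy therefore estimates the optimal value to within $\varepsilon$, with probability $3/4$, at a cost of the same form.

### 2.3 General problems have exponential cost

We first consider general MDPs with exogenous inputs. Here the next controlled state is a known function of the current controlled state, the action and the next exogenous state. We say that an algorithm *estimates the value to within $\varepsilon$* if it does so with probability at least $3/4$ on every instance.

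**Proposition 1.** *Fix $q\ge2$ and $D\ge1$. Consider MDPs with exogenous inputs that have $q$ controlled states, $q$ actions, $D$ decisions, and a single terminal reward in $\{0,1\}$. Estimating the value to within any $\varepsilon<\frac12(1-1/q)^D$ requires at least $2^D/8$ simulator calls in expectation on some instance.*

See Section 4.2 for the proof. When $D\le q$, the bound applies with $\varepsilon=1/10$. When the horizon is long, it gives the lower bound $(1/\varepsilon)^{\Omega(q)}$ for small $\varepsilon$.

The same difficulty arises with much simpler dynamics. In the *online knapsack problem*, each exogenous state presents at most one item, with an integer size and a reward between zero and that size. The controller accepts or rejects the item, subject to a total capacity $K$.

**Theorem 2.** *For every $q\ge2$, consider online knapsack problems with $T=5q^2$ and $K=81q^3$. Estimating the value to within $1/(140q)$ requires at least $2^q/8$ simulator calls in expectation on some instance.*

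See Section 4.3 for the proof. Since runs of a near-optimal policy yield value estimates, implementing such a policy also requires $2^{\Omega(n^{1/3})}$ calls. If items may instead be accepted in part, the problem is concave and Theorem 1 applies.

### 2.4 Intuition for the upper bound

Suppose that we can estimate all marginal values to within $\delta$, and that we follow the greedy policy for these estimates. Let $r$ be the Bellman residual of the estimated marginal value along this trajectory, and let $P$ be the transition operator. Concavity implies that the estimation error obeys a scalar recursion
$$d=\lambda\cdot(r+Pd),\qquad \lambda\in[0,1],\quad |d|\le\delta .$$
The state-dependent factors $\lambda$ involve the true value function, so they are unknown.

We do not need to know them. Write $[v]_b$ for the projection of $v$ onto $[-b,b]$, and solve instead the recursion $u=[r+Pu]_{\delta/2}$. The residual cancels in the difference $d-u$. Moreover, neither shrinking $d$ toward zero nor clipping $u$ can push $|d-u|$ above $\delta/2$. Adding $u$ to our estimate thus halves its error, regardless of the horizon.

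The recursion for $u$ still contains $T$ nested expectations. We solve a smoothed version of it by representing $u$ as an average of $O(\log T)$ random votes. Each vote at most doubles the cost, so that one refinement has polynomial overhead. Repeating it $O(\log n)$ times gives Theorem 1.

## 3 Consequences for stopping, storage and inventory

### 3.1 Some concave problems

Theorem 1 applies to each of the following problems, with arbitrary dependence among the inputs.

**Multiple stopping.** Take $A_x=\{0,1\}$, $f_x(1)\in[0,1]$, $g_x=0$ and $s_0=K$. The controller may collect at most $K$ rewards. This model covers swing options and single-leg revenue management.

**Storage.** Let $A_x$ encode the charging and discharging limits, and let $f_x$ be the revenue net of convex transaction costs.

**Capacitated inventory with backlogging.** Let the level be cumulative production, and let $A_x$ encode the production limit. Let $-g_x(s)$ be a convex holding and shortage cost, evaluated at the difference between $s$ and cumulative demand. Normalizing $g_x(0)$ to zero changes the reward of every policy by the same amount.

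### 3.2 A horizon-free bound for multiple stopping

Cetin et al. [4] measure sub-optimality on the scale $\varepsilon T$, and count simulations of entire conditional paths. In these terms, we have the following guarantee.

**Corollary 1.** *For multiple stopping with any $K\le T$ and any $\varepsilon\in(0,1/2]$, there is an $\varepsilon T$-optimal policy that uses $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ conditional path simulations per decision, in expectation.*

See Appendix B for the proof.

## 4 Proofs

We prove the three main results in turn. Three auxiliary lemmas are proved in Appendix A.

### 4.1 Proof of Theorem 1

Set $\delta_*=\varepsilon/(2TK)$ and $\zeta=\delta_*/(192T^3)$. A *$\delta$-oracle* is a randomized procedure that, given any state $x$, returns a non-increasing vector $m\in[-T,T]^K$ such that
$$\mathbb P\Big[\max_j|m_j-\Delta_j(x)|>\delta\Big]\le\zeta .$$
Each call uses fresh randomness. The *cost* of an oracle is the supremum over $x$ of the expected cost of a call. Returning $m=0$ gives a $T$-oracle of cost $O(K)$.

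**High-level outline.** Fix a $\delta$-oracle of cost $B\ge1$, where $\delta\in[\delta_*,T]$. In Step 1, we describe its error along a greedy trajectory. In Step 2, we construct a correction term. In Step 3, we show that the corrected estimates form a $\frac34\delta$-oracle of cost at most $n^cB$. Step 4 iterates this construction.

#### 4.1.1 Step 1: The error along a greedy trajectory

Given an oracle output $m$, let $\widehat H$ be the concave function on $[0,K]$ with slopes $m$ and $\widehat H(0)=0$. For a level $s^-\in\frac12\mathbb Z\cap[0,K]$, the *greedy step* at $x$ selects, by a fixed rule, a maximizer $s\in\frac12\mathbb Z$ of $f_x(s^--s)+\widehat H(s)$ and a *price*
$$p\in\partial f_x(s^--s)\cap\partial\widehat H(s)\cap[-T,T].\tag{2}$$
Such a maximizer exists because all breakpoints lie in $\frac12\mathbb Z$. The two superdifferentials intersect by optimality. Their finite endpoints lie in $[-T,T]$, so a price exists. Both can be found with $O(K)$ operations.

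We define an *augmented chain* on tuples $z=(x,m,s^-,s,p)$. A transition draws $x'$ from the simulator, calls the oracle at $x'$, and takes the greedy step at $x'$ from level $s$. Let $P$ denote its transition operator, with $P=0$ at time $T$.

To estimate $\Delta_j(x)$, we start this chain from a special *initial state*. It consists of $x$, an oracle output $m$ at $x$, the level $s=j-\frac12$, and the price $p=m_j$. It has no component $s^-$.

Call a state *good* if $\max_i|m_i-\Delta_i(x)|\le\delta$. Each state of a trajectory is good with probability at least $1-\zeta$. Fix a selection $\gamma(z)\in\partial g_x(s)\cap[-1,1]$, and define the residual
$$r(z):=\gamma(z)+(Pp)(z)-p(z).\tag{3}$$

Concavity enters through the following fact.

**Lemma 1.** *Let $s^-,s\in[0,K]$. If $p\in\partial f_x(s^--s)$ and $\tilde p\in\partial H_x(s)$, then $\partial V_x(s^-)$ contains a number between $p$ and $\tilde p$.*

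The level $s$ need not be optimal, so the lemma can be applied all along the greedy trajectory. This yields the recursion for the error.

**Lemma 2.** *There is a function $d$ on the augmented states, with $|d|\le3T^2$, such that:*

*(a) at every good state, $d$ lies between $0$ and $[r+Pd]_\delta$;*

*(b) at every initial state for $(x,j)$, we have $p+d=\Delta_j(x)$.*

See Appendices A.1 and A.2 for the proofs.

#### 4.1.2 Step 2: A clipped correction

**Lemma 3.** *Let $b\in(0,T]$ and $\eta=b/(32T)$. There is a randomized procedure that, given an augmented state $z$, returns a number in $[-b,b]$ whose mean $u(z)$ satisfies*
$$\min\{r+Pu,\ b/2\}-\eta\ \le\ u\ \le\ \max\{r+Pu,\ -b/2\}+\eta .\tag{4}$$
*The expected number of augmented transitions and other operations that it uses is at most $(2+T+1/b)^c$.*

See Appendix A.3 for the procedure and the proof.

#### 4.1.3 Step 3: Contraction of the error

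We apply Lemma 3 with $b=2\delta/3$, so that $\delta-b/2=b$. We claim that at every good state,
$$|d-u|\le\max\{b,\ P|d-u|\}+\eta.\tag{5}$$

If $d\le0$, then $d-u\le b$ because $|u|\le b$. If $d>0$, then Lemma 2(a) gives $d\le\min\{r+Pd,\delta\}$. Subtracting the lower bound in (4) yields
$$d-u\ \le\ \max\{P(d-u),\ \delta-b/2\}+\eta .$$
The same argument with signs reversed bounds $u-d$, which proves (5).

Let $e=(|d-u|-b)^+$. At any state, $|d-u|\le4T^2$. Together with (5) and Jensen's inequality, this gives
$$e\le Pe+\eta+4T^2\,\mathbf 1\{\text{the state is not good}\}.$$
Let $Z_0$ be the random initial state for $(x,j)$. Summing over at most $T$ steps and using Lemma 2(b), we obtain
$$\big|\mathbb E[p(Z_0)+u(Z_0)]-\Delta_j(x)\big|\ \le\ b+T\eta+4T^3\zeta\ \le\ \frac{2\delta}3+\frac{\delta}{48}+\frac{\delta}{48}=\frac{17\delta}{24}.$$

The new oracle works as follows. For each $j$, it draws $Z_0$ and adds $p(Z_0)$ to the output of the procedure in Lemma 3 at $Z_0$. The result lies in $[-2T,2T]$. It then averages $\lceil c\,T^2\delta^{-2}\log(2K/\zeta)\rceil$ independent copies of this quantity.

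By Hoeffding's inequality, with probability at least $1-\zeta$ all $K$ averages are within $\delta/24$ of their means, and hence within $3\delta/4$ of the marginal values. Finally, the oracle projects the averages onto $[-T,T]$ and sorts them. Neither operation increases their $\ell_\infty$-distance to the non-increasing vector $\Delta(x)$.

We have constructed a $\frac34\delta$-oracle. Since $\delta\ge\delta_*$, it makes at most $n^c$ calls to the old oracle and other operations, in expectation. Each call has conditional expected cost at most $B$ given the past. The new cost is therefore at most $n^cB$.

#### 4.1.4 Step 4: From marginal values to a policy

After $\lceil\log_{4/3}(T/\delta_*)\rceil=O(\log n)$ rounds, we have a $\delta_*$-oracle of cost $n^{O(\log n)}$. At time $t$, our policy calls it at $X_t$ and chooses an integer level $s_t$ maximizing $f_{X_t}(s_{t-1}-s)+\widehat H(s)$.

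By telescoping (1), the sub-optimality of this policy equals
$$\sum_{t=1}^T\mathbb E\big[V_{X_t}(s_{t-1})-f_{X_t}(s_{t-1}-s_t)-H_{X_t}(s_t)\big].$$
Each bracket is at most $K\max_j|m_j-\Delta_j(X_t)|$, and this maximum never exceeds $2T$. The sum is therefore at most $TK(\delta_*+2T\zeta)\le\varepsilon$. ∎

### 4.2 Proof of Proposition 1

#### 4.2.1 The hard instances

Controlled states and actions are elements of $\mathbb Z_q$, and the initial controlled state is $0$. In each of $D$ rounds, a controller in state $s$ chooses an action $a$. A fresh uniform vector $\xi\in\mathbb Z_q^{\,q}$ is then revealed, and the state becomes $a+\xi_s$.

The histories $h$ of these vectors form a tree of depth $D$. An instance is specified by a *key* $\kappa(h)\in\mathbb Z_q$ at each internal node, and a root *target* $\beta(\emptyset)\in\{0,1\}$. The remaining targets are defined by
$$\beta(h\xi)=\kappa(h)+\xi_{\beta(h)} .$$
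The exogenous state is the history, together with its target if it is a leaf. The terminal reward is $1$ if the controlled state equals this target, and $0$ otherwise.

A controller that is on target at $h$ stays on target by playing $\kappa(h)$. A controller that is off target lands on the next target with probability $1/q$, whatever it plays. The optimal value is therefore
$$1\quad\text{if }\beta(\emptyset)=0,\qquad\qquad 1-(1-1/q)^D\quad\text{if }\beta(\emptyset)=1.\tag{6}$$

#### 4.2.2 Few leaves reveal nothing

Draw the keys independently and uniformly. We claim that for a node $h$ of height $\ell$, and any fixed set of fewer than $2^\ell$ leaves below it, the joint law of their targets does not depend on $\beta(h)$.

For $\ell=0$, the set is empty. For $\ell\ge1$, at most one child of $h$ lies above $2^{\ell-1}$ or more of the chosen leaves. Given the targets of the children, their subtrees are independent. By induction, the law in every other subtree does not depend on the target at its root. The target of the exceptional child is uniform whatever the value of $\beta(h)$, because $\kappa(h)$ is uniform. This proves the claim.

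Each simulator call reveals at most one leaf target, and nothing else about the instance. Consider an algorithm that makes fewer than $2^D$ calls, and condition on its randomness and that of the simulator. The probability of any transcript is then the probability that a fixed set of fewer than $2^D$ leaves has prescribed targets. By the claim, the output of the algorithm is independent of $\beta(\emptyset)$.

Now suppose that an algorithm estimates the value to the stated accuracy using fewer than $2^D/8$ expected calls on every instance. Halt it before call number $2^D$. By Markov's inequality and (6), the halted algorithm identifies a uniformly random $\beta(\emptyset)$ with probability at least $5/8$. This is a contradiction. ∎

### 4.3 Proof of Theorem 2

We embed the instances of Section 4.2, with $D=q$, into knapsack problems. We identify $\mathbb Z_q$ with $Q=\{0,\dots,q-1\}$, and set $M=3q$.

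#### 4.3.1 Step 1: Transitions as translations

Split each round into three *phases*. In each phase the controller adds one *move* to an integer *position*, and must reach a *valid* position. A round starts at position $Ms$, where $s$ is the controlled state. The vector $\xi$ is revealed at the start of the second phase.

| Phase | Moves | Valid positions afterwards |
|---|---|---|
| 1 | $a\in Q$ | $\{Ms+a: s,a\in Q\}$ |
| 2 | $\xi_k-Mk-\iota q$, for $k\in Q$ and $\iota\in\{0,1\}$ | $Q$ |
| 3 | $(M-1)k$, for $k\in Q$ | $\{Ms:s\in Q\}$ |

In phase 2, the new position is $M(s-k)+(a+\xi_k-\iota q)$, and the second term lies in $[-q,2q-2]$. Validity thus forces $k=s$, and the result is $s'=(a+\xi_s)\bmod q$. In phase 3, the new position is $Mk+(s'-k)$, so validity forces $k=s'$.

Valid play is therefore always possible, and it reproduces the original dynamics exactly. All moves and valid positions are smaller than $R:=3q^2$ in absolute value.

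#### 4.3.2 Step 2: Translations as items

Let $I=3q$ be the number of phases, and set $\Lambda=3R$ and $K=3I\Lambda=81q^3$. We encode position $w$ after phase $i$ by the remaining capacity
$$C_i(w)=(3I-i)\Lambda+w .$$

During a phase, one item of size $\Lambda-\mu$ is offered for each move $\mu$, in a fixed order. Each of these sizes lies in $(2R,4R)$, and so does the difference between any two valid capacities in consecutive phases. Passing from one valid capacity to the next therefore requires accepting exactly one item.

Validity is enforced by *audits*. Let $\alpha=1/I$. After each phase $i<I$, an audit occurs independently with probability $\alpha$. After phase $I$, it occurs with certainty. An audit after phase $i$ offers one item of size $C_i(w)$ for each valid position $w$, and no items arrive afterwards. These sizes exceed $K/2$, so at most one such item fits.

The reward of every item equals its size, with one exception. The final audit reveals the leaf target $\beta$, and its item of size $C_I(M\beta)$ carries a bonus of $\alpha$. At most $4q^2+q^2$ items are offered in total.

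#### 4.3.3 Step 3: The optimal value

The total reward equals $K$, minus the unused capacity, plus any bonus. Valid play guarantees at least $K$.

Suppose that a policy first holds an invalid capacity at the end of phase $i$. With conditional probability at least $\alpha$, an audit follows and leaves at least one unit unused. The bonus is at most $\alpha$, so the conditional expected reward is at most $K$. Some optimal policy therefore plays validly throughout. Such a policy exceeds $K$ only by reaching the final audit on target.

Consequently, the optimal value is $K+\alpha(1-\alpha)^{I-1}J$, where $J$ is the value in (6). The two cases in (6) give values that differ by at least $\alpha/(4e)>1/(33q)$.

Finally, we halve all rewards, so that no reward exceeds the size of its item. The two values still differ by more than $2/(140q)$. Each simulator call again reveals at most one leaf target, so the argument of Section 4.2.2 completes the proof. ∎

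## 5 Discussion

Exogenous inputs and a small controlled state do not by themselves remove the exponential cost of planning with a simulator. For a single resource, concavity does remove it, with no assumption on the input process.

Several questions remain. Our upper bound is quasi-polynomial, and we do not know whether a fully polynomial scheme exists for all concave single-resource problems. The constant in the exponent is large, so the algorithm is not practical in its present form. Finally, Lemma 1 is specific to one dimension. It remains open whether comparable guarantees hold for a fixed number of divisible resources, or for general dynamics on a fixed number of controlled states.

## A Proofs of auxiliary lemmas for Theorem 1

### A.1 Proof of Lemma 1

Let $F(w)=\max_{a'}\{f_x(a')+H_x(w-a')\}$. Since $V_x$ is the restriction of $F$ to $[0,K]$, it suffices to prove the claim for $\partial F(s^-)$. Put $a=s^--s$. The functions $f_x$ and $H_x$ play symmetric roles in $F$, so we may assume that $p\le\tilde p$.

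Since $\tilde p\in\partial H_x(s)$ and $p\le\tilde p$, the function $w\mapsto H_x(w)-pw$ has a maximizer $s_1\ge s$. Also, $a$ maximizes $w\mapsto f_x(w)-pw$. Hence $p\in\partial F(a+s_1)$.

Likewise, $w\mapsto f_x(w)-\tilde pw$ has a maximizer $a_1\le a$, and so $\tilde p\in\partial F(a_1+s)$.

We have $a_1+s\le s^-\le a+s_1$. By concavity, the left derivative of $F$ at $s^-$ is at least $p$, and the right derivative is at most $\tilde p$. Therefore $\partial F(s^-)$ meets $[p,\tilde p]$. ∎

### A.2 Proof of Lemma 2

We define $d$ backward in time, maintaining the property
$$p+d(z)\in\partial V_x(s^-)\qquad\text{at every non-initial state }z.\tag{7}$$

Fix a state $z$, suppose that (7) holds at its successors, and let $w=(r+Pd)(z)$. By (3), we have $p+w=\gamma+P(p+d)$. Averaging the supergradient inequalities in (7) over the successors, and adding the one for $\gamma$, shows that $p+w\in\partial H_x(s)$. This also holds at time $T$, where $H_x=g_x$.

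Set $y=[w]_\delta$ if $z$ is good, and $y=w$ otherwise. We claim that $p+y\in\partial H_x(s)$ in both cases. Only the good case needs an argument. There, $p\in\partial\widehat H(s)$, and the slopes of $\widehat H$ and $H_x$ differ by at most $\delta$. The interval $\partial H_x(s)$ thus meets $[p-\delta,p+\delta]$. Since it also contains $p+w$, it contains the projection $p+y$.

At a non-initial state, (2) allows us to apply Lemma 1 with $\tilde p=p+y$. We let $d(z)$ be the number of smallest absolute value that lies between $0$ and $y$ and satisfies (7). At an initial state, we set $d(z)=y$. Part (a) holds by construction, and part (b) follows from $\partial H_x(j-\frac12)=\{\Delta_j(x)\}$.

Finally, $|d|\le|r|+P|d|$ and $|r|\le2T+1\le3T$, so that $|d|\le3T^2$. ∎

### A.3 Proof of Lemma 3

Set $L=\lceil24\ln(32T)\rceil$, $\theta=2b/L$ and $k=\lceil T^2L/b^2\rceil$.

**The procedure.** We define three routines recursively. Every call uses fresh randomness.

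- $\mathsf{Count}_0(z)$. Form an unbiased estimate $\hat r$ of $r(z)$ by averaging the prices at $k$ independent successors of $z$. (At time $T$, the residual is known exactly.) Round $\hat r/\theta$ at random to a neighboring integer, preserving its mean, and return this integer.
- $\mathsf{Vote}_\ell(z)$. Simulate the augmented chain from $z$, calling $\mathsf{Count}_\ell$ at each *subsequent* state. Stop at the first non-zero count and return its sign. If there is none, return a uniformly random sign.
- $\mathsf{Count}_{\ell+1}(z)$. Let $N=\mathsf{Count}_\ell(z)$. If $N=0$, return $0$. Otherwise, return $N+\frac12\big(\mathsf{Vote}_\ell(z)-\operatorname{sgn}N\big)$.

In words, a count moves one step toward zero whenever a vote disagrees with its sign. The procedure of the lemma returns $[W]_b$, where
$$W=\theta\Big(\mathsf{Count}_0(z)+\tfrac12\sum_{\ell=0}^{L-1}\mathsf{Vote}_\ell(z)\Big).$$
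Thus $u(z)=\mathbb E\big([W]_b\big)$.

**An exact identity.** We first show that $\mathbb EW=r+Pu$.

Fix $z$. Let $N_0$ be the count and $\sigma_0,\dots,\sigma_{L-1}$ the votes appearing in $W$. Define $N_1,\dots,N_L$ from them by the update rule above, so that $N_\ell$ has the law of $\mathsf{Count}_\ell(z)$. Put
$$\phi_\ell(z)=\mathbb E[\operatorname{sgn}N_\ell]+\mathbb P[N_\ell=0]\;\mathbb E[\sigma_\ell].$$
Conditioning on the first step of a vote, and using the independence of $\sigma_\ell$ and $N_\ell$, we obtain
$$\mathbb E[\sigma_\ell]=P\phi_\ell\qquad\text{and}\qquad \mathbb E[N_{\ell+1}-N_\ell]=\tfrac12\big(\mathbb E[\sigma_\ell]-\phi_\ell\big).\tag{8}$$

Let $S=\frac12\sum_\ell\sigma_\ell$. The number of negative votes is $L/2-S$. When $N_0\ge0$, we therefore have $N_L=(N_0+S-L/2)^+$, and also $N_0+S\ge-L/2$. The case $N_0\le0$ is symmetric. Since $b=\theta L/2$, both cases give
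$$[W]_b=W-\theta N_L=\theta\,(S+N_0-N_L).$$
Taking expectations and applying the second identity in (8) yields $u=\frac\theta2\sum_\ell\phi_\ell$. The first identity in (8) then gives $\theta\,\mathbb ES=Pu$. Since $\theta\,\mathbb EN_0=r$, we conclude that $v:=\mathbb EW=r+Pu$.

**Proof of the bounds (4).** The deviation $W-v$ is the sum of three terms: the sampling error in $\hat r$, the rounding error, and the fluctuation of $\theta S$. By Hoeffding's lemma, these are conditionally sub-Gaussian with variance parameters $T^2/k$, $\theta^2/4$ and $L\theta^2/4$. Each parameter is at most $b^2/L$. Consequently,
$$\mathbb E\big(|W-v|-b/2\big)^+\le2\int_{b/2}^\infty e^{-Lt^2/(6b^2)}\,dt\le\frac{12b}{L}\,e^{-L/24}\le\eta .$$

Let $v_0=\min\{v,b/2\}$. Then
$$[W]_b\ \ge\ \min\{v_0+W-v,\ b\}\ \ge\ v_0+(W-v)-(W-v-b/2)^+ .$$
Taking expectations gives $u\ge v_0-\eta$. The upper bound in (4) follows by symmetry.

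**The cost.** Let $c_\ell(z)$ and $c'_\ell(z)$ be the expected numbers of calls to $\mathsf{Count}_0$ made by $\mathsf{Count}_\ell(z)$ and $\mathsf{Vote}_\ell(z)$, with $c_0=1$. Let $\pi_\ell(z)=\mathbb P[N_\ell\ne0]$. For a trajectory $Z_0=z,Z_1,\dots$ of the augmented chain, we have
$$c_{\ell+1}=c_\ell+\pi_\ell\,c'_\ell,\qquad c'_\ell(z)=\mathbb E\sum_{i\ge1}c_\ell(Z_i)\prod_{0<j<i}\big(1-\pi_\ell(Z_j)\big).$$

By the Markov property,
$$\mathbb E\sum_{t\ge0}\pi_\ell(Z_t)\,c'_\ell(Z_t)=\mathbb E\sum_{i\ge1}c_\ell(Z_i)\sum_{t<i}\pi_\ell(Z_t)\prod_{t<j<i}\big(1-\pi_\ell(Z_j)\big)\le\mathbb E\sum_{i\ge1}c_\ell(Z_i),$$
because the inner sum telescopes to $1-\prod_{j<i}(1-\pi_\ell(Z_j))\le1$.

Hence $\mathbb E\sum_t c_{\ell+1}(Z_t)\le2\,\mathbb E\sum_tc_\ell(Z_t)$, and by induction
$$c'_\ell(z)\le\mathbb E\sum_tc_\ell(Z_t)\le2^\ell T.$$
The whole procedure therefore makes at most $2^LT$ calls to $\mathsf{Count}_0$ in expectation, which is polynomial in $T$.

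Every transition simulated by a vote is followed by such a call. Each call thus accounts for at most $k+1$ transitions and $O(k+L)$ other operations, which gives the stated bound. ∎

## B Proof of Corollary 1

Let $N=\lceil9/\varepsilon^2\rceil$. If $T\le N$, we apply Theorem 1 directly. Otherwise, let $G=\lceil T/N\rceil\le2T/N$, and pad the horizon with zero rewards to obtain $N$ blocks of $G$ periods.

Within each block, assign the periods to $G$ groups by an independent, uniformly random cyclic shift. Give each group $\lfloor K/G\rfloor\le N$ stops. Conditionally on the assignment, each group faces a multiple stopping problem with horizon $N$. Its input is the original Markov chain observed at the group's periods, so one transition requires at most one path simulation.

Fix an optimal policy for the original problem, and condition on the path of inputs. The number of its stops that fall in a given group is a sum of $N$ independent Bernoulli variables, with total mean at most $K/G$. The expected excess of this number over $\lfloor K/G\rfloor$ is at most $1+\sqrt N/2$.

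Each group could imitate this policy until its own stops run out. By the Markov property, observing the other periods does not increase a group's optimal value. The optimal values of the groups therefore sum, in expectation, to at least the original optimum minus $G(1+\sqrt N/2)$.

Now run the policy of Theorem 1, with accuracy $1$, in every group that has a stop to use. The combined policy is feasible, and its sub-optimality is at most
$$G\Big(2+\frac{\sqrt N}2\Big)\le\frac{4T}N+\frac T{\sqrt N}\le\varepsilon T .$$
Each decision uses $N^{O(\log N)}$ path simulations in expectation. ∎
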